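# A Quadratic Algebraic Lower Bound for On-Line Pivoting and Pricing in Asymptotic Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the asymptotic linear program of a unichain Markov decision chain with $m$ states, Lamond showed that the basis can be updated with $O(m^2)$ operations, and left open whether this is optimal. We prove that one update and one subsequent sign test of a reduced price together need $\Omega(m^2)$ operations in the worst case, when the two actions are presented on line to an algorithm using exact real arithmetic, square roots, comparisons, and coin tosses. The bound holds for almost every irreducible chain, allows unlimited preprocessing and error probability $1/3$, and survives amortization. With a fixed interest rate, the same task takes $O(m^{1.529})$ amortized operations. Hence, in this model, an iteration for Blackwell optimality is polynomially more expensive than an ordinary one. In the same model, an error-free test at a fixed generic basis must read $m^2/4-O(m)$ stored numbers in the worst case, and the constant $1/4$ is best possible. Finding the index of a generic matrix after two column replacements also takes quadratically many operations.

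## 1. INTRODUCTION

Jeroslow [13] extended the simplex method to linear programs that depend on an arbitrarily large parameter $t$. Hordijk, Dekker, and Kallenberg [12] used such a program to find a Blackwell optimal policy [1] of a Markov decision chain. These methods compute with rational functions. Methods based on series expansions were developed in [15] and [7].

Lamond [16] asked whether an iteration of asymptotic linear programming is comparable in cost to an ordinary iteration, especially for Markov decision chains. For $m\times m$ basis pairs of index 1 and nearly full rank, he updated a factorization of the basis in $O(m^2)$ operations, without claiming optimality. His test of an entering variable takes $O(m^3)$ operations in the worst case. Both sides of the comparison have since moved. An ordinary inverse can be maintained under column replacements and row queries in $O(m^{1.529})$ operations [4]. The Frobenius form of a nonderogatory matrix, which gives access to the whole series, can be maintained in nearly quadratic time under rank-one changes [9, 14], and in $O(m^{1.58})$ operations under changes of single entries [3]. It is therefore natural to look for a subquadratic asymptotic iteration.

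In this paper we show that there is none, for randomized algebraic algorithms that see each column only when it is tested or enters the basis. The hard instances lie in the most favorable class of [16]: all transition probabilities are positive, so every basis pair has index 1 and rank $m-1$. For almost every such chain and $j\leqslant(m-1)/4$, a pivot followed by a test of the first $j$ terms of a reduced price has worst-case complexity $\Theta(jm)$ when preprocessing is free. Long sequences of pivots and full tests need $\Omega(m^2)$ operations per iteration. For a fixed interest rate or a fixed number of terms, the technique of [4] gives $O(m^{1.529})$. Thus the exponent in [16] can be lowered for each sensitive discount criterion of [21], but not for the Blackwell criterion.

The closest earlier lower bounds are those of Frandsen and Sankowski [9] for the characteristic polynomial: $\Omega(m^2)$ for general rank-one changes and $\Omega(m)$ for changes of single entries (see also [8]). General rank-one changes already cost $\Omega(m^2)$ for an ordinary determinant, by the argument of [22], so they cannot separate the two kinds of iteration. For column replacements in an ordinary matrix, [4] gives a conditional lower bound with exponent $1.528$. Our bound uses no conjecture.

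We use the transcendence degree method of Motzkin, Belaga, and Winograd (see [22] and [5, Chapter 5]). Lower bounds for randomized tests of generic equations appear in [6]. The new difficulty is that a late term of a series matters only on inputs for which all earlier terms vanish. On those inputs an algorithm need not compute the term, and a random check in the style of Freivalds [10] may replace it. This really happens: at a fixed preprocessed basis, $O(m\log m)$ operations suffice for a test with small error probability. We show that a single pivot destroys every such shortcut.

Our bounds concern exact algebraic computation. They extend to rational data, but we do not bound the number of digits. They do not apply when all actions may be preprocessed in advance. The main bound is on the update and the test together, as it must be, since an update can always be postponed until the next test.

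Section 2 defines the model, Section 3 derives the reduced prices, and Section 4 treats a fixed number of terms. The main lower bound is proved in Section 5. Section 6 determines the cost of a test without a pivot, and Section 7 treats the index. The principal results are Lemma 5.2 and Theorems 5.3, 6.1, and 7.1.

## 2. DEFINITION OF THE MODEL OF COMPUTATION

A *tree* is a finite algebraic computation tree with real inputs. Each inner node, called a *step*, performs one of $+,-,\times,/,\sqrt{\ }$, or branches on the sign of an operand. An operand is an input, the result of an earlier step, or a *stored number*, that is, an arbitrary real constant attached to the node. A leaf answers yes, answers no, or gives no answer. An undefined operation ends the run without an answer.

An *algorithm* is a finite or countable family of trees, one of which is drawn at random. The trees, stored numbers, and probabilities may depend in any way on the data known before the input arrives. Thus preprocessing and memory are free, and any factorization of the basis may be used. The *cost* of a leaf, or of a run ending there, is the number of distinct stored numbers on its path. A run of cost $T$ has at least $T/2$ steps.

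A set is *semialgebraic over* a field $\mathbb L\subseteq\mathbb R$ if membership in it is determined by the signs of finitely many polynomials with coefficients in $\mathbb L$. We use three standard facts.

**(A)** A set defined by a first-order formula over the ordered field $\mathbb R$, with parameters in $\mathbb L$, is semialgebraic over $\mathbb L$ (Tarski–Seidenberg; see [2]). In particular, a single number so defined is algebraic over $\mathbb L$. Also, the inputs reaching a leaf with stored numbers $\kappa=(\kappa_1,\dots,\kappa_T)$ form a semialgebraic set over $\mathbb Q(\kappa)$.

**(B)** If $\mathbb M$ is a finitely generated extension of a field $\mathbb L$ of characteristic zero, then the derivations of $\mathbb M$ vanishing on $\mathbb L$ form an $\mathbb M$-vector space whose dimension is the transcendence degree of $\mathbb M$ over $\mathbb L$ [17, Chapter VIII].

**(C)** The zero sets of countably many nonzero real polynomials cannot cover a nonempty open set.

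## 3. REDUCED PRICES IN MARKOV DECISION CHAINS

Let action $a$ in state $i$ have reward $r_{ia}$ and transition probabilities $p_{iak}$. The asymptotic linear program of [16, Equation (7)] is

$$
\max\sum_{i,a}r_{ia}z_{ia}\quad\text{s.t.}\quad\sum_{i,a}\bigl[\delta_{ik}+t(\delta_{ik}-p_{iak})\bigr]z_{ia}=1\quad(1\leqslant k\leqslant m),\qquad z\geqslant0. \tag{1}
$$

A feasible basis selects one action per state. We call the resulting transition matrix and reward vector $(P,r)$ the current *chain*, and assume that $P$ is irreducible. The transpose of the basis matrix is $I+t(I-P)$. An entering action replaces the current action of its state, so no ratio test is needed. An iteration consists only of sign tests and a basis update.

Put $\rho=1/t$ and $n=m-1$. Let $e$ be a column of ones, $e_i$ the $i$th unit column, and $J=(I\ \ {-e})$, an $n\times m$ matrix. Every row of length $m$ with sum zero equals $xJ$, where $x$ consists of its first $n$ entries. Hence

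$$
J(I-P)=CJ,\qquad\text{where}\quad C_{ik}=\delta_{ik}-P_{ik}+P_{mk}\quad(i,k\leqslant n). \tag{2}
$$

The matrix $C$ represents $I-P$ on $\mathbb R^m/\mathbb Re$. It is nonsingular because 1 is a simple eigenvalue of $P$. Let $f=Jr$.

We describe an action in state $i$ by the pair $(\sigma,x)$, where $r_i+\sigma$ is its reward and $P_{i\cdot}+xJ$ is its transition row. Presenting the reward and the row themselves would change our counts by only $O(m)$. The action is *admissible* if its row is positive, and algorithms need be correct only on admissible actions.

The vector of simplex multipliers, multiplied by $t$, is $(\rho I+I-P)^{-1}r$, and the current action has reduced price zero. By (2), the reduced price of $(\sigma,x)$ is therefore

$$
\bar c=\sigma+xv,\qquad v=(\rho I+C)^{-1}f=\sum_{k\geqslant0}(-\rho)^kC^{-k-1}f. \tag{3}
$$

The action is *improving* if the first nonzero coefficient of this series is positive. Since $\bar c$ has a numerator of degree at most $n$, its first $m$ coefficients decide the question.

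Pivoting on $(\sigma,x)$ replaces $C$ by $\hat C=C-Je_ix$ and $f$ by $f+\sigma Je_i$. The Sherman–Morrison formula gives

$$
\hat v=v+g\,\frac{\sigma+xv}{1-xg},\qquad g=(\rho I+C)^{-1}Je_i. \tag{4}
$$

Here $1-xg=\det(\rho I+\hat C)/\det(\rho I+C)$ is nonzero at $\rho=0$.

We study two problems, in both of which the chain is known in advance. In the *pricing problem*, a state is also known, the input is an action $(\sigma,x)$, and we must decide whether it is improving. In the *pivot problem*, the input is a pair $(x,y)$. The action $(0,x)$ enters the basis in state 1, and we must decide whether $(0,y)$ is then improving in state 2. By (4), its reduced price is

$$
y\hat v=yv+\frac{(xv)(yg)}{1-xg},\qquad g=(\rho I+C)^{-1}e_1. \tag{5}
$$

A chain is *generic* if $P$ is positive and the $m^2$ numbers $P_{ik}$ ($k<m$) and $r_i$ are algebraically independent over $\mathbb Q$. Almost every chain is generic. For a generic chain, the entries of $C$ and $f$ are algebraically independent. For a column $u$, let $K_j(u)$ be the $n\times j$ matrix whose columns are the first $j$ coefficients of $(\rho I+C)^{-1}u$.

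**LEMMA 3.1.** *Suppose the entries of $C$ and $f$ are algebraically independent over $\mathbb Q$. Then so are those of $K_n(f)$. If $2j+2\leqslant n$, the same holds for each of the matrices $(K_j(f)\ \ K_j(e_1))$ and $(K_j(e_2)\ \ K_j(e_1))$.*

*Proof.* Each matrix is a rational function of $(C,f)$ over $\mathbb Q$. An algebraic relation among its entries would hold identically, so it suffices to show that this function has dense image.

Given independent columns $v_0,\dots,v_{n-1}$, prescribe $Cv_k=-v_{k-1}$ for $k\geqslant1$. This sends independent vectors to independent vectors, so it extends to a nonsingular $C$. With $f=Cv_0$, the matrix $K_n(f)$ has the given columns.

For the other two matrices, take columns $v_0,\dots,v_{j-1},g_0,\dots,g_{j-1}$ that are independent together with $e_1,e_2$. Prescribe $Cv_k=-v_{k-1}$ and $Cg_k=-g_{k-1}$ for $k\geqslant1$, together with $Cv_0=e_2$ and $Cg_0=e_1$. Extend to a nonsingular $C$, and take $f=e_2$. ■

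## 4. SPECIAL CASE: A FIXED NUMBER OF TERMS

For a fixed $t$, the program (1) is an ordinary linear program. For a sensitive discount criterion [21], only a fixed number of terms of (3) is examined. The following adaptation of the column update of [4] covers both cases. We include it for comparison with the lower bound.

**PROPOSITION 4.1.** *Suppose all chains encountered are irreducible. After polynomial preprocessing, a pivot can be performed in $O(j^2m^{1.529})$ amortized operations, so that the first $j$ terms of the reduced price of any action can be computed in $O(jm)$ operations. For a fixed $\rho>0$, the bounds with $j=1$ hold for the exact reduced price.*

*Proof.* Work over $\mathbb R[\rho]/(\rho^j)$, or over $\mathbb R$ if $\rho$ is fixed. Store $v$ explicitly. Store $\Gamma=(\rho I+C)^{-1}J$ as $(I+XY)\Gamma_0$, where $X$ and $Y$ are initially empty.

For a pivot in state $i$, compute $g=\Gamma e_i$ and $u=g/(1-xg)$, and update $v$ by (4). Since $\hat\Gamma=(I+ux)\Gamma$, it remains to append the column $u$ to $X$ and the row $x(I+XY)$ to $Y$. While $X$ has $O(m^\mu)$ columns, this takes $O(m^{1+\mu})$ ring operations.

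After $\lceil m^\mu\rceil$ pivots, replace $\Gamma_0$ by $\Gamma_0+X(Y\Gamma_0)$ and empty $X$ and $Y$. For $\mu=0.529$, a matrix product with dimensions $m,m,m^\mu$, in any order, takes $O(m^{1+2\mu})$ operations [18]. The result follows. ■

## 5. LOWER BOUND FOR A PIVOT FOLLOWED BY A TEST

Let $N=\lfloor n/4\rfloor$ and $1\leqslant j\leqslant N$. We identify a row $(u_0,\dots,u_{j-1})$ with the element $\sum u_k\rho^k$ of the ring $R=\mathbb R[\rho]/(\rho^j)$. Products of such rows are taken in $R$. The first lemma reduces (5) to a truncated product.

**LEMMA 5.1.** *Let $Y$ and $Z$ be $n\times j$ matrices whose entries, taken together, are algebraically independent over $\mathbb Q$. There are a field $\mathbb K\subset\mathbb R$, two $N\times j$ matrices $U,V$ whose $2jN$ entries are algebraically independent over $\mathbb K$, and linear maps $x=x(\alpha)$ and $y=y(\beta,w)$ with coefficients in $\mathbb K$, such that*

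$$
xY=\alpha U,\qquad xZ=0,\qquad yY=-w,\qquad yZ=\beta V \tag{6}
$$

*for all $\alpha,\beta\in\mathbb R^N$ and $w\in\mathbb R^j$.*

*Proof.* Partition the rows into groups of sizes $2j$, $N$, $N$, and a possibly empty remainder:

$$
(Y\ \ Z)=\begin{pmatrix}Y_0&Z_0\\U&Z_1\\Y_2&V\\ *&*\end{pmatrix}.
$$

Let $S=(Y_0\ \ Z_0)^{-1}$, and let $\mathbb K$ be generated by the entries of $Y_0,Z_0,Z_1,Y_2$. Then (6) holds for

$$
x=\bigl((0,\,-\alpha Z_1)S,\ \alpha,\ 0,\ 0\bigr),\qquad y=\bigl((-w-\beta Y_2,\,0)S,\ 0,\ \beta,\ 0\bigr).\qquad ■
$$

Write $a=\alpha U$ and $b=\beta V$. For a generic chain, Lemma 3.1 allows us to take $Y=K_j(f)$ and $Z=K_j(e_1)$. By (6), the reduced price (5) then equals $ab-w$ in $R$. We shall use the inputs

$$
x=x(\alpha),\qquad y=y(\beta,\ ab-\epsilon\rho^{j-1}), \tag{7}
$$

for which the reduced price is $\epsilon\rho^{j-1}+O(\rho^j)$.

To find the sign of $\epsilon$, an algorithm must check the last coefficient of a claimed value $w$ of $ab$. The input supplies all the other coefficients correctly. An untruncated product could be checked in linear time by evaluation at a random point chosen during preprocessing. A truncated product can also be checked in linear time if its factors are given explicitly [11]. The next lemma excludes such checks here.

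For a polynomial $\phi(\alpha,\beta,w)$, define

$$
\Phi(\alpha,\beta,\epsilon)=\phi(\alpha,\beta,\ ab-\epsilon\rho^{j-1}). \tag{8}
$$

Call $\phi$ *separating* if $\Phi$ is a nonzero polynomial but $\Phi(\alpha,\beta,0)$ is the zero polynomial.

**LEMMA 5.2.** *Suppose $1\leqslant j\leqslant N$ and the entries of the $N\times j$ matrices $U,V$ are algebraically independent over $\mathbb K\subset\mathbb R$. If a separating polynomial has its coefficients in $\mathbb L=\mathbb K(\kappa_1,\dots,\kappa_T)$, with the $\kappa_i$ real, then $T\geqslant3jN/8$.*

*Proof.* Let $\epsilon^\mu$ be the highest power of $\epsilon$ dividing $\Phi$, so $\mu\geqslant1$. Replace $\phi$ by its derivative of order $\mu-1$ with respect to $w_{j-1}$. Its coefficients remain in $\mathbb L$, and now $\mu=1$. Define $\lambda=\sum_k\lambda_k\rho^k$ by

$$
\lambda_k(\alpha,\beta)=\frac{\partial\phi}{\partial w_{j-1-k}}(\alpha,\beta,ab),\qquad0\leqslant k<j.
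$$

Then $\phi(\alpha,\beta,ab)=0$ identically, and $\lambda_0$ is a nonzero polynomial. Put $h=\lambda b$ and $\tilde h=\lambda a$. Their coefficients $h_k,\tilde h_k$ are polynomials in $(\alpha,\beta)$. Let $E$ be the real span of the $2jN$ polynomials

$$
\alpha_lh_k,\quad\beta_l\tilde h_k\qquad(1\leqslant l\leqslant N,\ \ 0\leqslant k<j). \tag{9}
$$

*Step 1. We have $\dim E\leqslant T$.* The field $\mathbb M=\mathbb L(U,V)$ has transcendence degree at least $2jN-T$ over $\mathbb L$. Let $D$ be a derivation of $\mathbb M$ vanishing on $\mathbb L$, and let it act on the coefficients of polynomials in $(\alpha,\beta)$. Apply it to $\phi(\alpha,\beta,ab)=0$. By the chain rule, the coefficient of $\rho^{j-1}$ in

$$
\lambda\,D(ab)=h\cdot(\alpha\,DU)+\tilde h\cdot(\beta\,DV)
$$

is zero. Numbering the columns of $U$ and $V$ from 0, this says

$$
\sum_{l,k}(DU_{lk})\,\alpha_lh_{j-1-k}+\sum_{l,k}(DV_{lk})\,\beta_l\tilde h_{j-1-k}=0. \tag{10}
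$$

The derivation is determined by $(DU,DV)$. By (B), Equation (10) gives at least $2jN-T$ linear relations among the polynomials (9) that are independent over $\mathbb M$, and hence over $\mathbb R$. Thus $\dim E\leqslant T$.

*Step 2. If $s$ and $\tilde s$ are the dimensions of the real spans of the $h_k$ and of the $\tilde h_k$, then $s+\tilde s\geqslant j$.* As $(\alpha,\beta)$ varies, the values of $h$ and $\tilde h$ lie in subspaces $H,\tilde H\subseteq R$ of dimensions $s,\tilde s$. On the nonempty open set where $\lambda_0a_0\ne0$, the elements $\lambda,a,\tilde h$ are units of $R$, and

$$
h/\tilde h=b/a.
$$

Since $V$ has rank $j$, the right side covers an open subset of $R$ when we fix $\alpha$ and vary $\beta$. So division, a smooth map defined on an open subset of $H\times\tilde H$, has an image with nonempty interior in $R$. Hence $s+\tilde s\geqslant j$.

*Step 3. We have $\dim E\geqslant3jN/8$.* By symmetry, assume $s\geqslant\nu=\lceil j/2\rceil$. Fix a monomial order. By elimination, the span of the $h_k$ contains $\nu$ polynomials with distinct leading monomials $M_1,\dots,M_\nu$. Each product $\alpha_lM_i$ is then the leading monomial of an element of $E$.

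For $i\ne k$, the equation $\alpha_lM_i=\alpha_qM_k$ determines $l$ and $q$. Thus the $\nu$ sets $\{\alpha_lM_i:1\leqslant l\leqslant N\}$ meet pairwise in at most one element. (This is an elementary case of sumset estimates such as [19].) Polynomials with distinct leading monomials are independent, and $\nu-1\leqslant j/2$, so

$$
\dim E\geqslant\nu N-\binom\nu2\geqslant\frac j2\Bigl(N-\frac j4\Bigr)\geqslant\frac{3jN}8.\qquad ■
$$

**THEOREM 5.3.** *Let $(P,r)$ be a generic chain with $m\geqslant5$ states, let $N=\lfloor(m-1)/4\rfloor$ and $1\leqslant j\leqslant N$, and let $\eta>0$. For every algorithm for the pivot problem in the model of Section 2, there is an admissible input such that*

(i) *the entering action is improving;*

(ii) *the first nonzero term of the reduced price to be tested is the term in $\rho^{j-1}$;*

(iii) *the chain after the pivot is generic;*

(iv) *the probability of a correct answer at cost less than $3jN/8$ is at most $\frac12+\eta$.*

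*Proof.* Call a leaf *cheap* if its cost is less than $3jN/8$. By (A), whether an input reaches a given cheap leaf is determined by the signs of finitely many polynomials over $\mathbb Q(\kappa)$, where $\kappa$ lists its stored numbers. Substituting the maps of Lemma 5.1 gives polynomials $\phi(\alpha,\beta,w)$ over $\mathbb K(\kappa)$. By Lemma 5.2, none is separating. So each corresponding $\Phi$ is either zero or has $\Phi(\alpha,\beta,0)\not\equiv0$. Over all trees there are only countably many such polynomials.

For every nonzero polynomial $F$ over $\mathbb Q$ in the $m^2$ coordinates of a chain, $F(P+e_1x(\alpha)J,\,r)$ is a polynomial in $\alpha$ that is nonzero at $\alpha=0$. By (C), we can choose $(\alpha,\beta)$ arbitrarily near the origin, with $a_0>0$, so that none of these polynomials vanishes, and neither does any nonzero $\Phi(\alpha,\beta,0)$. Take it near enough that the inputs (7) are admissible for all small $|\epsilon|$. Since $xv=a$ in $R$, they satisfy (i) and (iii). They satisfy (ii) when $\epsilon\ne0$.

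At this point $(\alpha,\beta)$, each $\Phi$ has constant sign for $\epsilon$ near 0. A tree has finitely many leaves, so it has a threshold $\theta>0$ with the following property: either all inputs (7) with $|\epsilon|\leqslant\theta$ reach the same cheap leaf, or none reaches a cheap leaf.

Choose a small $\epsilon_0>0$ such that the trees with $\theta<\epsilon_0$ have total probability at most $2\eta$. The inputs with $\epsilon=\epsilon_0$ and $\epsilon=-\epsilon_0$ require opposite answers, so no other tree is both cheap and correct on both. The two success probabilities therefore sum to at most $1+2\eta$, and one of the two inputs satisfies (iv). ■

The order $jm$ is exact. If $K_j(f)$ and $K_j(e_1)$ are stored, then (5) gives the first $j$ terms in $O(jm)$ steps, for every irreducible chain and every $j\leqslant m$.

We next show that the cost cannot be spread over many iterations. A *program* is a random access machine with the real operations of Section 2 and coin tosses, which cannot convert real numbers to integers. It starts with arbitrary information about the initial chain. It serves a sequence of pivots and tests, finishing each request with probability one before it sees the next.

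**COROLLARY 5.4.** *Let $m\geqslant5$. Suppose that, on every fixed sequence of admissible requests, a program answers each test correctly with probability at least $2/3$. For every irreducible initial chain and every $k$, there is a sequence of $m+k$ improving pivots and $k$ tests on which its expected number of steps is at least $kN^2/40$.*

*Proof.* The first $m$ pivots replace the action of each state in turn so as to produce a generic chain. They are improving if the new rewards are large enough.

Now suppose some requests have been fixed and the current chain is generic. The memory is determined by a finite string of past coin tosses, so it has countably many possible states. Run the program on the next pivot and test, and cut it off without an answer if it needs $3N^2/16$ steps or more. This is an algorithm in the sense of Section 2, with the memory contents as stored numbers. Every completed run costs less than $3N^2/8$.

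Apply Theorem 5.3 with $j=N$ and $\eta=1/42$. On the resulting input, the program is cut off with probability at least $\frac23-\frac12-\frac1{42}=\frac17$. Its expected number of steps for these two requests is thus at least $3N^2/112>N^2/40$. By (iii), the construction can be repeated. ■

For $k\geqslant m$, this is $\Omega(m^2)$ per iteration. It exceeds the bound of Proposition 4.1 for a fixed interest rate by a factor $\Omega(m^{0.47})$.

The lower bound does not depend on transcendental data.

**COROLLARY 5.5.** *For $m\geqslant5$ and $1\leqslant j\leqslant N$, there is a nonzero polynomial $F$ over $\mathbb Q$ with the following property. For every positive chain with $F(P,r)\ne0$, Theorem 5.3 holds with (iii) omitted and with "in fewer than $3jN/16$ steps" in place of "at cost less than $3jN/8$." If the chain is rational, the input can be chosen rational.*

*Proof.* If stored numbers are regarded as variables, there are only finitely many paths with fewer than $3jN/16$ steps. By (A), they are described by finitely many polynomials $\psi(x,y,\kappa)$ over $\mathbb Q$, each with fewer than $3jN/8$ variables $\kappa$.

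Call a positive chain *bad* if $(Y_0\ \ Z_0)$ is singular, or the first column of $U$ is zero, or some $\psi(x(\alpha),y(\beta,w),\kappa)$ is separating for some real $\kappa$. By (A), the bad chains form a semialgebraic set over $\mathbb Q$. By Lemmas 3.1, 5.1, and 5.2, this set contains no generic chain, and so has empty interior. It therefore lies in the zero set of the product $F$ of the nonzero polynomials describing it.

For a chain that is not bad, keep finitely many trees of total probability at least $1-\eta$, and repeat the proof of Theorem 5.3 for their short paths. Only finitely many zero sets must now be avoided, so $\alpha,\beta,\epsilon_0$ can be rational. ■

Finally, on the sequences constructed from a generic chain, the bound of Corollary 5.4 can be matched up to a logarithmic factor. This is essentially the known nonderogatory case [9, 14], and we give the short argument in the outer product form of [20]. Let $\chi$ and $W$ be the determinant and adjugate of $\rho I+C$. A pivot in state 1 gives

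$$
\hat\chi=\chi-xWe_1,\qquad\chi\hat W=\hat\chi W+(We_1)(xW).
$$

If $\chi$ and $\hat\chi$ are coprime, then $\hat W$ is the remainder of $\chi^{-1}(We_1)(xW)$ modulo $\hat\chi$. In this form, $\hat W$ can be multiplied on either side by a real vector with $O(m^2)$ operations and $O(m)$ polynomial products. So, after the first pivot, each such pivot and each test takes $O(m^2\log m)$ operations.

Coprimality can be required in Theorem 5.3. Indeed, $\chi$ is irreducible over $\mathbb Q(C,f)$, and $e_1$ is a cyclic vector of $C$. For rational $\alpha\ne0$, the polynomial $x(\alpha)We_1$ is therefore nonzero, has degree less than $n$, and has coefficients in that field. Its resultant with $\chi$ is thus a nonzero polynomial in $\alpha$, whose zeros can also be avoided.

## 6. WHEN THE BASIS DOES NOT CHANGE

Without a pivot, the complexity depends on whether errors are allowed. An algorithm is *error-free* if each of its trees answers correctly on every admissible input.

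**THEOREM 6.1.** *Let $m\geqslant3$, and consider the pricing problem in the model of Section 2.*

(a) *For a generic chain, every error-free algorithm has an admissible input on which every run costs at least $\lfloor(m-1)^2/4\rfloor-(m-1)$.*

(b) *For every irreducible chain, there is an error-free algorithm with expected cost at most $m^2/4+O(m\log m)$ on every input. There is also an algorithm with $O(m\log m)$ steps and error probability at most $m^{-2}$.*

*Proof.* For (a), take $\sigma=0$, and restrict $x$ to an open cube $\Omega$ about the origin, with rational vertices, on which all actions are admissible. Let $v_0,\dots,v_{n-1}$ be the columns of $K_n(f)$, which are independent by Lemma 3.1. Put $j=\lfloor n/2\rfloor$ and

$$
L=\{x:xv_0=\cdots=xv_{j-1}=0\}.
$$

By (C), choose $x^*\in L\cap\Omega$ with $x^*v_j>0$, such that each of the countably many polynomials describing the leaves either vanishes on all of $L$ or is nonzero at $x^*$.

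Fix a tree. Let $\kappa_1,\dots,\kappa_T$ be the stored numbers on the path of $x^*$, and let $G$ be the convex hull of the points of $\Omega$ that follow this path. Then $G$ contains a neighborhood of $x^*$ in $L$. Every point following the path is improving, and the improving actions form a convex set, so every point of $G$ is improving. We claim that

$$
L=\{d:\ x^*+\epsilon d\in G\text{ and }x^*-\epsilon d\in G\text{ for some }\epsilon>0\}. \tag{11}
$$

Every $d\in L$ belongs to the right side. If $d\notin L$, let $k<j$ be least with $dv_k\ne0$. The reduced prices of $x^*\pm\epsilon d$ begin with $\pm\epsilon(dv_k)\rho^k$, so one of these points is outside $G$. This proves (11).

By Carathéodory's theorem, (11) is a first-order definition of $L$ with parameters in $\mathbb Q(\kappa,x^*)$. Let $Q_1$ consist of the first $j$ rows of $K_j(f)$, and $Q_2$ of the others. Then

$$
L=\{(-uQ_2Q_1^{-1},\,u):u\in\mathbb R^{n-j}\}.
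$$

Each entry of $Q_2Q_1^{-1}$ is thus definable from $L$, and by (A) it is algebraic over $\mathbb Q(\kappa,x^*)$. These $j(n-j)$ entries are algebraically independent over $\mathbb Q$, because together with the $j^2$ entries of $Q_1$ they generate the $jn$ independent entries of $K_j(f)$. Hence $T+n\geqslant j(n-j)=\lfloor n^2/4\rfloor$.

For (b), the coefficients $\bar c_0,\dots,\bar c_{m-1}$ of (3) are linear forms in the $m$ variables $(\sigma,x)$. During preprocessing, draw $\xi_0,\dots,\xi_{m-1}$ independently and uniformly from $\{1,\dots,m^3\}$, and store the forms $\tau_k=\sum_{i\leqslant k}\xi_i\bar c_i$. Also store, for each $k\leqslant m$, the reduced echelon form of the system $\bar c_0=\cdots=\bar c_{k-1}=0$. The test is given in Figure 1.

> *Step 1.* By binary search, find a candidate $k$ for the first subscript with $\tau_k\ne0$, taking $k=m$ if none is found.
>
> *Step 2.* If $k<m$, evaluate $\bar c_k$. Answer yes provisionally if $k<m$ and $\bar c_k>0$, and no otherwise.
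>
> *Step 3.* Check that $\bar c_0=\cdots=\bar c_{k-1}=0$, and that $\bar c_k\ne0$ if $k<m$. If the check fails, evaluate all the coefficients and correct the answer.

FIG. 1. Pricing at a fixed basis.

Let $k^*$ be the subscript of the first nonzero coefficient, or $m$ if there is none. Then $\tau_k=0$ for $k<k^*$, while each $\tau_k$ with $k\geqslant k^*$ vanishes with probability at most $m^{-3}$, as in [10]. Steps 1 and 2 therefore take $O(m\log m)$ operations and find $k^*$ and the correct answer with probability at least $1-m^{-2}$.

Step 3 removes all errors. A reduced echelon form of rank $s$ has at most $s(m-s)\leqslant m^2/4$ nontrivial entries. The full evaluation costs $O(m^2)$ and occurs with probability at most $m^{-2}$. ■

Thus, at a generic basis, no amount of work during the update makes every error-free test subquadratic. At a fixed interest rate, a test is a single inner product.

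## 7. WHEN THE INDEX IS NOT PRESCRIBED

The update of [16] assumes that the new pair again has index 1. Under column replacements, the rank and determinant of an $n\times n$ matrix can be maintained by randomized algorithms with exponent $1.529$ [4]. We show that the index cannot, even when the rank stays at least $n-1$.

The index of the pair $(I,\hat C)$ is that of $\hat C$, the size of its largest Jordan block for the eigenvalue zero. To keep the notation of Section 5 we replace rows. The result for columns follows by transposition.

**THEOREM 7.1.** *Let $C$ be an $n\times n$ real matrix with algebraically independent entries, known in advance. Let $N=\lfloor n/4\rfloor$, $1\leqslant j\leqslant N$, and $\eta>0$. Consider an algorithm in the model of Section 2 that receives rows $x,y$ and must decide whether $\hat C=C-e_1x-e_2y$ has index at least $j$. There is an input with $\operatorname{rank}\hat C\geqslant n-1$ on which the probability of a correct answer at cost less than $3jN/8$ is at most $\frac12+\eta$.*

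*Proof.* Put $g=(\rho I+C)^{-1}e_1$ and $v=(\rho I+C)^{-1}e_2$. Then

$$
\frac{\det(\rho I+\hat C)}{\det(\rho I+C)}=(1-xg)(1-yv)-(xv)(yg). \tag{12}
$$

By Lemma 3.1, we may apply Lemma 5.1 to $Y=K_j(e_2)$ and $Z=K_j(e_1)$. Take $x=x(\alpha)$ and $y=y(\beta,w-1)$, where 1 is the identity of $R$. This substitution still has its coefficients in $\mathbb K$, and (12) becomes $w-ab$ in $R$.

Let $w=ab-\epsilon\rho^{j-1}$. The algebraic multiplicity of zero as an eigenvalue of $\hat C$ is then $j-1$ if $\epsilon\ne0$, and at least $j$ if $\epsilon=0$. Since $xg$ vanishes at $\rho=0$, the matrix $C-e_1x$ is nonsingular, and so $\operatorname{rank}\hat C\geqslant n-1$. There is therefore at most one Jordan block for zero, and the index equals the algebraic multiplicity.

As in the proof of Theorem 5.3, Lemma 5.2 gives $(\alpha,\beta)$ and $\epsilon_0>0$ such that, apart from trees of total probability at most $2\eta$, the inputs with $\epsilon=0$ and $\epsilon=\epsilon_0$ either reach the same cheap leaf or both reach no cheap leaf. These inputs require opposite answers, so one of them has the stated property. ■

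The same two inputs differ in whether the coefficient of $\rho^{j-1}$ in $\det(\rho I+\hat C)$ vanishes. Taking $j=N$, the quadratic lower bound of [9] for the characteristic polynomial therefore holds, in our model, already for column replacements, one bit of output, and bounded error. In particular, the subquadratic bound of [3] for changes of single entries has no worst-case counterpart for column replacements in this model.

## REFERENCES

1. D. Blackwell, Discrete dynamic programming, *Ann. Math. Statist.* 33:719–726 (1962).
2. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
3. J. van den Brand, A. Karczmarz, and A. Patel, Dynamic distances without matrix inverse, arXiv:2610.28573, 2026.
4. J. van den Brand, D. Nanongkai, and T. Saranurak, Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds, in *Proc. 60th IEEE FOCS*, 2019; arXiv:1905.05067.
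5. P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, Berlin, 1997.
6. P. Bürgisser, M. Karpinski, and T. Lickteig, On randomized semi-algebraic test complexity, *J. Complexity* 9:231–251 (1993).
7. J. A. Filar, E. Altman, and K. E. Avrachenkov, An asymptotic simplex method for singularly perturbed linear programs, *Oper. Res. Lett.* 30:295–307 (2002).
8. G. S. Frandsen, J. P. Hansen, and P. B. Miltersen, Lower bounds for dynamic algebraic problems, *Inform. and Comput.* 171:333–349 (2001).
9. G. S. Frandsen and P. Sankowski, Dynamic normal forms and dynamic characteristic polynomial, *Theoret. Comput. Sci.* 412:1470–1483 (2011).
10. R. Freivalds, Fast probabilistic algorithms, in *Mathematical Foundations of Computer Science*, Lecture Notes in Comput. Sci. 74, Springer, Berlin, 1979, pp. 57–69.
11. P. Giorgi, A probabilistic algorithm for verifying polynomial middle product in linear time, *Inform. Process. Lett.* 139:30–34 (2018).
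12. A. Hordijk, R. Dekker, and L. C. M. Kallenberg, Sensitivity analysis in discounted Markovian decision problems, *OR Spektrum* 7:143–151 (1985).
13. R. G. Jeroslow, Asymptotic linear programming, *Oper. Res.* 21:1128–1141 (1973).
14. A. Karczmarz and P. Sankowski, Sensitivity and dynamic distance oracles via generic matrices and Frobenius form, in *Proc. 64th IEEE FOCS*, 2023; arXiv:2308.08870.
15. B. F. Lamond, A generalized inverse method for asymptotic linear programming, *Math. Programming* 43:71–86 (1989).
16. B. F. Lamond, An efficient basis update for asymptotic linear programming, *Linear Algebra Appl.* 184:83–102 (1993).
17. S. Lang, *Algebra*, 3rd ed., Springer, New York, 2002.
18. F. Le Gall and F. Urrutia, Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor, in *Proc. 29th ACM–SIAM SODA*, 2018, pp. 1029–1046.
19. I. Z. Ruzsa, Sum of sets in several dimensions, *Combinatorica* 14:485–490 (1994).
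20. A. Storjohann, On the complexity of inverting integer and polynomial matrices, *Comput. Complexity* 24:777–821 (2015).
21. A. F. Veinott, Jr., Discrete dynamic programming with sensitive discount optimality criteria, *Ann. Math. Statist.* 40:1635–1660 (1969).
22. S. Winograd, On the number of multiplications necessary to compute certain functions, *Comm. Pure Appl. Math.* 23:165–179 (1970).
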